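# Selecting the Best Private Run Is Free under Convex Validation Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Releasing the best of many differentially private runs costs more privacy than releasing one. For black-box algorithms this is unavoidable: $\varepsilon$ roughly doubles, and reaching the top $1/m$ fraction of runs multiplies the concentrated-DP parameter $\rho$ by a factor of order $\log m$. Audits with ordinary validation losses detect little of this cost.

We prove that convexity removes it. We give a stopping rule that counts improvements instead of runs. For every Gaussian mechanism, every convex validation loss and every $m$, the selected run satisfies *exactly the Rényi-DP guarantee of a single run*, at all orders. A version of the rule does the same for the regularized exponential mechanism of private convex optimization. We also determine the computational price. At privacy $(1+\kappa)\rho$, the optimal expected number of Gaussian runs is $m^{1+1/\kappa+o(1)}$. With $L$ hyper-parameter configurations, privacy $(1+\kappa)\rho$ remains achievable, and the optimal number of runs $K$ satisfies $\sqrt{\ln K}=\sqrt{\ln m}+\Theta(\ln L/\sqrt\kappa)$.

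## I. Introduction

A private model is usually trained many times, and the run with the best validation score is published. The selection depends on the data, so it must be included in the privacy analysis.

Liu and Talwar [1] showed that randomizing the number of runs keeps its cost bounded. An $\varepsilon$-DP base algorithm gives a $3\varepsilon$-DP selection, and a factor close to two is necessary in general. Papernot and Steinke [2] attained the factor two and extended the analysis to Rényi DP. For Gaussian noise, their bound grows with the number of runs.

**Motivations.** Xiang, Wang, Wang and Wang [3] asked whether tuning really uses much more privacy than the base algorithm. Their audits with an untampered validation loss found no leakage beyond the budget of one run. In their idealized Gaussian game, with base budget $1$ and $1000$ expected runs, the audit gives $\varepsilon=1.27$, while their improved upper bound is $2.54$. They identified the score function as the deciding factor. They left open which scores leak, and what the exact trade-off is between leakage and the distribution of the number of runs. Talwar [4] likewise asked whether reasonable restrictions on the base algorithm permit better repetition and tuning theorems.

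**This work.** We show that for a natural class of problems, selection need not cost any privacy.

**1) Selection at no cost (Sections IV-B and IV-C).** Run the base algorithm until the best score has improved a Poisson number of times. For Gaussian mechanisms and unimodal scores, this preserves the entire Rényi-DP guarantee. It reaches the top $1/m$ fraction using $m^{1+o(1)}$ runs with high probability. We extend the result to every mechanism that stays private when conditioned on a high score.

**2) Tuning at vanishing cost (Section IV-D).** For any list of $L$ such mechanisms, we match the top $1/m$ fraction of the best one at privacy $(1+\kappa)\rho$, for arbitrarily small $\kappa$.

**3) Matching lower bounds (Sections III-B and V).** We determine how many runs a given overhead requires, for one configuration and for many. We also show that the shape of the score is essential. The score $-|y|$ is free, whereas $|y|$ forces an overhead of order $\log m$ on every tuner.

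## II. Background

### A. Differential Privacy

**Definition 1** ([5], [6]). For $\alpha>1$, let $\mathcal D_\alpha(P\|P')=\frac1{\alpha-1}\ln\int(dP/dP')^\alpha\,dP'$. A mechanism $\mathcal M$ is *$(\alpha,\gamma)$-RDP* if $\mathcal D_\alpha(\mathcal M(X)\|\mathcal M(X'))\le\gamma$ for all adjacent datasets $X,X'$. It is *$\rho$-zCDP* if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.

The zCDP parameters add under adaptive composition. An $\varepsilon$-DP mechanism is $\varepsilon^2/2$-zCDP, and a $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [6].

A *Gaussian mechanism with parameter $\rho$* outputs $\mathcal N(q(X),\Sigma)$, where $\|\Sigma^{-1/2}(q(X)-q(X'))\|\le\mu:=\sqrt{2\rho}$ for adjacent datasets. It is $\rho$-zCDP. In our lower bounds, the mean can take any value and an adjacent dataset can move it by any vector of length at most $\mu$, as for a sum of clipped gradients.

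We write $\Phi$ for the standard normal c.d.f., and $z_m=\Phi^{-1}(1-1/m)$ for $m\ge2$.

### B. Private Hyper-parameter Tuning

**Problem formulation.** We are given private algorithms $\mathcal M_1,\dots,\mathcal M_L$, one per configuration, and a data-independent score function $g$ on their outputs. A *tuner* decides adaptively which algorithm to run on $X$ and when to stop, observing only the scores. It releases one of its runs together with the index of the configuration. The number of runs $K$ is not released.

**Related work on private hyper-parameter tuning.** After [1] and [2], sharper generic accountants were obtained from privacy profiles [7] and $f$-DP [3]. Correlated random dropping gives other algorithms with overhead near two [8], [9]. Talwar [4] proved lower bounds on the running time of black-box tuners. Smaller overhead is known when the validation score has low sensitivity [10], or when tuning uses only a subsample [11].

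Selection with a known threshold amounts to conditioning the base algorithm on an event [1], [2]. Gopi, Lee and Liu [12] proved a privacy bound for strongly log-concave sampling over any convex set. It implies that conditioning such a sampler on a *fixed* convex event is free. This is the closest earlier result. It does not cover best-run selection, where the effective threshold depends on the data.

**Focus of this paper.** We keep the protocol of [1], [2] and change its stopping distribution. To our knowledge, no earlier analysis gives best-run selection from a Gaussian mechanism a zCDP parameter independent of $m$.

## III. Current Private Selection Protocol

### A. Current Algorithm

> **Algorithm 1: Private selection $\mathcal H_\xi$** [1], [2]
>
> 1. Draw $K$ from a distribution $\xi$ on $\{1,2,\dots\}$.
> 2. Run $\mathcal M(X)$ independently $K$ times.
> 3. Release the run with the highest score.

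To break ties, we give each run an independent uniform tag in $(0,1)$ and order runs lexicographically by (score, tag). We treat the tag as part of the output, which can only increase leakage.

Let $P$ be the law of a tagged run, and let $A_y=\{y':y'\succeq y\}$. Define the *depth* of $y$ and its square root by
$$\Lambda(y)=-\ln P(A_y),\qquad r(y)=\sqrt{\Lambda(y)}.$$
A run has *quality $m$* if $\Lambda(y)\ge\ln m$, that is, if it lies in the top $1/m$ fraction.

For every finite measure $R$ with total mass $|R|$ and an independent uniform tag, the probability integral transform gives
$$\int f(R(A_y))\,R(dy)=\int_0^{|R|}f(x)\,dx\qquad(f\ge0).\tag{1}$$
In particular, $\Lambda$ is standard exponential under $P$.

Put $\omega_\xi(x)=\sum_k k\,\xi(k)x^{k-1}$, as in [3]. The output law $Q$ of $\mathcal H_\xi$ satisfies
$$\frac{dQ}{dP}(y)=W_\xi(\Lambda(y)),\qquad W_\xi(x):=\omega_\xi(1-e^{-x}).\tag{2}$$
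The function $W_\xi$ is nondecreasing, $W_\xi(\infty)=\mathbb EK$, and $\int_0^\infty W_\xi(x)e^{-x}dx=1$.

### B. A Score Function That Leaks

Gaussian noise alone does not make selection cheap.

**Example 1.** Let the base algorithm output $\mathcal N(\pm\mu/2,1)$ on two adjacent datasets, and let $g(y)=|y|$. Consider any tuner that attains quality $m$ with probability $0.9$.

The scores have the same law on both datasets, so the released magnitude $|Y|$ does too. Given $|Y|$, the sign of $Y$ has log-odds $\pm\mu|Y|$. The KL divergence between the two outputs is therefore $\mathbb E[\mu|Y|\tanh(\mu|Y|/2)]$. Quality $m$ implies $|Y|\ge z_m$. If $\mu z_m\le1$, the divergence is at least
$$0.9\cdot0.46\,\mu^2z_m^2\ \ge\ 0.8\,z_m^2\,\rho .$$
Since $z_m^2\sim2\ln m$, the zCDP parameter grows by a factor of order $\ln m$, however many runs are used.

## IV. Improved Theoretical Results

### A. Preliminaries: Unimodal Scores

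In Example 1, the good outputs form two separated regions, and the choice between them reveals the data. The following condition rules this out.

**Definition 2.** A score $g$ on a convex subset of $\mathbb R^d$ is *unimodal* if every set $\{g\ge t\}$ is convex, and $\{g=t\}$ has Lebesgue measure zero unless $t=\max g$.

If $\ell$ is convex, every strictly decreasing function of $\ell$ is unimodal. Indeed, a non-minimal level set of $\ell$ lies in the boundary of a convex set. Examples are the squared, logistic, hinge and cross-entropy validation losses of a linear model or a last layer.

**Lemma 1** (Proof in Appendix B-1). *If $A$ is a convex set of positive measure, then $q\mapsto\sqrt{-\ln\Pr[\mathcal N(q,I)\in A]}$ is convex.*

### B. The Record Rule

Call a run a *record* if it beats all earlier runs. The first run is a record.

> **Algorithm 2: Record rule $\mathcal R_{a,\theta}$**, for $a\in(0,1]$ and $\theta\ge0$
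>
> 1. Draw $J\sim1+\mathrm{Poisson}(\theta)$.
> 2. Run $\mathcal M(X)$ repeatedly. After each record, flip a coin with heads probability $a$.
> 3. At the $J$-th head, stop and release the current record.

The algorithm of [1] flips a stopping coin after every run. The rule $\mathcal R_{a,0}$ flips it only after an improvement.

**Lemma 2** (Proof in Appendix B-2). *The rule $\mathcal R_{a,\theta}$ has the same output law and the same law of $K$ as $\mathcal H_\xi$, for a distribution $\xi$ depending only on $(a,\theta)$. With $I_0(x)=\sum_k(x/2)^{2k}/(k!)^2$,*
$$W_\xi(x)=a\,e^{-\theta}\,e^{(1-a)x}\,I_0\big(2\sqrt{a\theta x}\big).\tag{3}$$
*If*
$$\sqrt\theta=\sqrt{a\ln m}+\sqrt{\ln(1/\beta)},\tag{4}$$
*then the output has quality $m$ with probability at least $1-\beta$. Moreover, with probability at least $1-2\beta$,*
$$\sqrt{\ln K}\le\sqrt{\ln m}+2\sqrt{\ln(1/\beta)/a}.$$

For $\theta=0$, quality $m$ has probability exactly $m^{-a}$, which is at least $1-\beta$ when $a\le\beta/\ln m$. In this case $\xi$ is the Sibuya distribution, a boundary case of the truncated negative binomial family of [2].

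### C. Our Contribution: Selection at No Cost

Our first theorem applies to any stopping distribution.

**Theorem 1** (Gaussian mechanisms, proof in Appendix B-3). *Let $\mathcal M$ be a Gaussian mechanism with parameter $\rho$, in any dimension, and let $g$ be unimodal. Suppose that, for some $\kappa\ge0$,*
$$r\mapsto\ln W_\xi(r^2)+\kappa r^2\quad\text{is convex on }(0,\infty).$$
*Then $\mathcal H_\xi$ is $(1+\kappa)\rho$-zCDP. In particular, $\mathcal R_{a,\theta}$ is $\rho$-zCDP for all $a$ and $\theta$.*

**Intuitive explanation.** By (2), the privacy loss of the selected run has two terms. One comes from its own likelihood, and the other from its rank among competing runs. Generic analyses bound these terms separately.

We combine them. For Gaussian means $q$ and $q'$, the Rényi integrand of one run is a multiple of a third Gaussian, with mean $\alpha q-(\alpha-1)q'$. By Lemma 1, the rank terms are bounded by the weight that the same selection rule assigns under this third Gaussian. That weight integrates to one, however large $m$ is.

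**Extension beyond Gaussian noise.** A related argument needs no geometry on the output space.

**Definition 3.** The pair $(\mathcal M,g)$ is *conditionally $(\alpha,\gamma)$-RDP* if its laws $P,P'$ on adjacent datasets satisfy
$$\mathcal D_\alpha\big(P(\cdot\mid A)\,\|\,P'(\cdot\mid A)\big)\le\gamma$$
whenever $A$ is the whole space or a set $A_y$ of positive probability. Conditional $\rho$-zCDP is defined in the same way.

**Theorem 2** (General form, proof in Appendix B-4).

1. *If $(\mathcal M,g)$ is conditionally $(\alpha,\gamma)$-RDP, then $\mathcal R_{a,0}$ is $(\alpha,\gamma)$-RDP for every $a$.*
2. *If $(\mathcal M,g)$ is conditionally $\rho$-zCDP, then $\mathcal R_{a,\theta}$ is $(1+a)\rho$-zCDP for all $a$ and $\theta$.*

Thus finding a high threshold from the data costs no more than the worst threshold fixed in advance.

**Corollary 1** (Private convex optimization). *Let $\mathcal M(X)$ have density proportional to $e^{-F_X}$ on a fixed convex set. Suppose that each $F_X$ is $\sigma$-strongly convex, and that $F_X-F_{X'}$ is $G$-Lipschitz for adjacent datasets. Put $\rho=G^2/(2\sigma)$. For every unimodal score, $\mathcal R_{a,0}$ is $\rho$-zCDP and $\mathcal R_{a,\theta}$ is $(1+a)\rho$-zCDP.*

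*Proof.* Up to a null set, $A_y$ is a convex set times an interval of tags. Fact 4 in Appendix A, applied on that convex set, gives conditional $\rho$-zCDP. Now apply Theorem 2. ∎

Here $\rho$ is the sharp single-run parameter of the regularized exponential mechanism, which attains the optimal rates for private convex optimization [12].

### D. Many Configurations

A random choice among configurations is a mixture, and mixtures need not be conditionally private with the same parameter. We therefore choose the configuration in a separate stage.

> **Algorithm 3: Tuning at overhead $\kappa\in(0,1]$**, with quality $m$ and failure parameter $\beta\in(0,1/2]$
>
> Set $b=\sqrt\kappa/3$, $\ \nu=\beta e^{-b\sqrt{\ln m}}/L$ and $\ r_*=\sqrt{\ln m}+\ln(2L/\beta^2)/b$.
>
> **Stage 1.** Repeat the following round, stopping after each round with probability $\nu$.
> - Draw a configuration $j$ uniformly.
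> - Draw $a=b^2/(2N^2)$ with $N\sim\mathcal N(0,1)$, conditioned on $a\le1$.
> - Apply $\mathcal R_{a,0}$ to $\mathcal M_j$.
>
> Keep only the configuration $\hat\jmath$ of the round with the best output.
>
> **Stage 2.** Apply $\mathcal R_{\kappa/2,\theta}$ to fresh runs of $\mathcal M_{\hat\jmath}$, with $\theta$ given by (4) for quality $e^{r_*^2}$. Release $\hat\jmath$ and the result.

The outer loop is the random stopping of [1]. The random choice of $a$ makes the score of each round only weakly dependent on the data.

**Theorem 3** (Proof in Appendix B-5). *Suppose every $\mathcal M_j$ is $\rho$-zCDP.*

1. *Stage 1 is $\sqrt{\kappa\rho}$-DP, for every score function.*
2. *If every $(\mathcal M_j,g)$ is conditionally $\rho$-zCDP, then Algorithm 3 is $(1+\kappa)\rho$-zCDP.*
3. *Let $t_*$ satisfy $\max_j\Pr[g(\mathcal M_j(X))\ge t_*]\ge1/m$. With probability at least $1-8\beta$, the released score is at least $t_*$ and*
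$$\sqrt{\ln K}\le\sqrt{\ln m}+O\!\left(\frac{\ln(L/\beta)}{\sqrt\kappa}\right).$$

Part 1 uses no convexity. It therefore applies, for example, to full-batch DP-SGD on a deep network.

**Corollary 2** (Arbitrary candidates, proof in Appendix B-5). *For any $\rho$-zCDP candidates, Stage 1 with $m=2$, followed by one fresh run of $\mathcal M_{\hat\jmath}$, is $(1+\kappa/2)\rho$-zCDP. Suppose that on the given dataset each candidate's score is $\tau$-subgaussian. Then, with probability at least $1-2\beta$, the mean score of $\mathcal M_{\hat\jmath}$ is within $O(\tau\ln(L/\beta)/\sqrt\kappa)$ of the best mean score.*

### E. Significance Statement

For Gaussian noise, the bounds of [2], [3], [7] diverge as $m\to\infty$. Example 1 shows that a bound valid for all scores must depend on $m$. Theorem 1 removes this dependence, and its constant is exactly one.

As an illustration, take $\rho=0.02$ and $\delta=10^{-5}$, and convert every bound by $\varepsilon=\min_\alpha\{\gamma(\alpha)+\ln(1/\delta)/(\alpha-1)\}$.

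| Procedure | $\varepsilon$ |
|---|---|
| One run | 0.98 |
| Logarithmic $\xi$ with mean 145, bound of [2] | 1.89 |
| Geometric $\xi$ with mean 1000, bound of [2] | 2.68 |
| Record rule, Gaussian mechanism, unimodal score, any $m$ | **0.98** |

The full-batch audit game of [3] is a one-dimensional Gaussian shift with score $g(y)=y$. Under the record rule, no adversary in that game can exceed the single-run RDP budget, with this or any other unimodal score.

## V. Tightness of Our Results

### A. One Configuration

The number of runs of the record rule is heavy-tailed. The next theorem shows that this is necessary, and gives the trade-off between privacy, quality and expected cost.

**Theorem 4** (Proof in Appendix B-6). *Fix $\rho,\kappa>0$ and let $m\to\infty$.*

1. *There is a distribution $\xi$ with $\mathbb EK\le m^{1+1/\kappa+o(1)}$ such that $\mathcal H_\xi$ attains quality $m$ with probability $1-o(1)$, and is $(1+\kappa)\rho$-zCDP for every Gaussian mechanism with parameter $\rho$ and every unimodal score.*
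2. *Consider $\mathcal N(q,1)$ with $g(y)=y$. Every $(1+\kappa)\rho$-zCDP tuner that attains quality $m$ with probability $0.9$ for all $q$ has $\mathbb EK\ge m^{1+1/\kappa-o(1)}$. If such a tuner is $\rho$-zCDP and $m\ge4$, then $\mathbb EK=\infty$.*

A hard limit can still be imposed through $\delta$. Stopping after $k$ runs turns an $(\varepsilon,\delta)$ guarantee into $(\varepsilon,\delta+(1+e^\varepsilon)\Pr[K>k])$, and Lemma 2 bounds this probability.

### B. Many Configurations

The run count of Theorem 3 is optimal, even for linear scores in two dimensions.

**Theorem 5** (Proof in Appendix B-7). *Let $L\ge45$ and $0<\kappa\rho\le1/32$. Suppose a tuner is $(1+\kappa)\rho$-zCDP for all lists of $L$ Gaussian mechanisms on $\mathbb R^2$ with parameter $\rho$, scored by the first coordinate. Suppose that for every such input and every $t_*$ as in Theorem 3, with probability $0.9$ it uses at most $k$ runs and releases a score of at least $t_*$. Then*
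$$\sqrt{\ln(10k)}\ \ge\ \sqrt{\ln m}-1+\frac{\ln(L/45)}{12\sqrt\kappa}.$$

The proof is a fingerprinting argument, in the spirit of the selection lower bounds in [13], [14].

### C. Lessons Learned and Open Problems

For convex problems, the privacy overhead of tuning can be exchanged for computation. Choosing among runs of one Gaussian mechanism is free with about $m$ runs. Choosing among $L$ unrelated configurations at constant overhead takes $L^{\Theta(\log L)}$ runs for fixed $m$, so Algorithm 3 establishes what is possible and is not meant for large grids. Without convexity, Example 1 shows that no amount of computation suffices to reach quality $m$ at constant overhead.

Two limitations remain. First, our exact guarantee is for Rényi DP. We do not know whether the record rule also preserves the Gaussian trade-off function of $f$-DP. Second, finite-step DP-SGD on general losses is not covered by Theorem 1 or Corollary 1, and validation accuracy is not unimodal. For these we prove only Corollary 2. It would be valuable to identify losses for which DP-SGD satisfies Definition 3.

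## VI. Conclusion

The cost of private selection depends on both the shape of the score and the stopping rule. For Gaussian and strongly log-concave mechanisms with convex validation losses, stopping on records gives the best run the same Rényi-DP guarantee as a single run. The overhead for a whole list of configurations can be made arbitrarily small, and we have determined how many runs this takes.

## VII. Ethics Considerations

This work is theoretical and uses no personal data. Its guarantees require the stated stopping rules and a hidden number of runs. They do not justify ignoring the cost of ordinary tuning.

## References

[1] J. Liu and K. Talwar. Private selection from private candidates. STOC, 2019.

[2] N. Papernot and T. Steinke. Hyperparameter tuning with Rényi differential privacy. ICLR, 2022.

[3] Z. Xiang, T. Wang, C.-L. Wang and D. Wang. Revisiting differentially private hyper-parameter tuning. NDSS, 2026. arXiv:2402.13087.

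[4] K. Talwar. Privacy-computation trade-offs in private repetition and metaselection. arXiv:2410.19012.

[5] I. Mironov. Rényi differential privacy. CSF, 2017.

[6] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[7] A. Koskela, R. Redberg and Y.-X. Wang. Privacy profiles for private selection. ICML, 2024.

[8] E. Cohen, X. Lyu, J. Nelson, T. Sarlós and U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023.

[9] B. Ghazi, P. Kamath, A. Knop, R. Kumar, P. Manurangsi and C. Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183.

[10] K. Chaudhuri and S. Vinterbo. A stability-based validation procedure for differentially private machine learning. NeurIPS, 2013.

[11] A. Koskela and T. Kulkarni. Practical differentially private hyperparameter tuning with subsampling. NeurIPS, 2023.

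[12] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. COLT, 2022. arXiv:2203.00263.

[13] M. Bafna and J. Ullman. The price of selection in differential privacy. COLT, 2017.

[14] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[15] A. Ehrhard. Symétrisation dans l'espace de Gauss. Math. Scand. 53, 1983.

[16] M. R. Sampford. Some inequalities on Mill's ratio and related functions. Ann. Math. Statist. 24, 1953.

## Appendix A. Content for Reference

**Fact 1** (Standard, cf. [5]). *If $p,p'\in[0,1]$ satisfy $p^\alpha p'^{\,1-\alpha}\le e^{\alpha(\alpha-1)\rho}$ for all $\alpha>1$, then $\sqrt{\ln(1/p')}\le\sqrt{\ln(1/p)}+\sqrt\rho$.*

Indeed, $\ln(1/p')\le\frac\alpha{\alpha-1}\ln(1/p)+\alpha\rho$, and one minimizes over $\alpha$. By data processing, the hypothesis holds in both directions for the probabilities of any event under a $\rho$-zCDP mechanism on adjacent datasets.

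**Fact 2** (Ehrhard [15]). *Let $\Gamma$ be the standard Gaussian measure. For convex sets $A,B$ of positive measure and $t\in(0,1)$,*
$$\Phi^{-1}\big(\Gamma(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(\Gamma(A))+(1-t)\,\Phi^{-1}(\Gamma(B)).$$

**Fact 3** (Sampford [16]). *The normal hazard rate $h=\Phi'/(1-\Phi)$ is increasing and convex on $\mathbb R$.*

**Fact 4** ([12, Corollary 4.3]). *Let $F,F'$ be $\sigma$-strongly convex on a convex set, with $F-F'$ being $G$-Lipschitz. The laws $P\propto e^{-F}$ and $P'\propto e^{-F'}$ on that set satisfy $\mathcal D_\alpha(P\|P')\le\alpha G^2/(2\sigma)$.*

## Appendix B. Proofs

### B-1. Proof of Lemma 1

The claim is trivial if $A$ has full measure. Otherwise, put $z(q)=-\Phi^{-1}(\Gamma(A-q))$. Since $A$ is convex,
$$A-(tq+(1-t)q')=t(A-q)+(1-t)(A-q').$$
So $z$ is convex by Fact 2.

The function in the lemma is $\sqrt{H(z(q))}$, where $H=-\ln(1-\Phi)$. As $H$ is increasing, it suffices to show that $\sqrt H$ is convex, or equivalently that $2HH''\ge H'^2$. We have $H'=h$, and $h'$ is nondecreasing by Fact 3. Hence
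$$h(z)^2=\int_{-\infty}^z2hh'\le2h'(z)\int_{-\infty}^zh=2h'(z)H(z).\qquad∎$$

### B-2. Proof of Lemma 2

The depths of the runs are independent standard exponentials, and almost surely they order the runs as $\succeq$ does. There are infinitely many records, so $K$ is finite.

The event $\{K=k\}$ depends only on $J$, the coins and the relative order of the first $k$ runs. That order is a uniform permutation, independent of the sorted list of those runs. Thus the law $\xi$ of $K$ depends only on $(a,\theta)$, and given $K=k$ the output is distributed as the best of $k$ independent runs.

By memorylessness, the depths of successive records form a Poisson process of rate one. Those with heads form a Poisson process of rate $a$. The output depth $\Lambda_{\rm out}$ is its $J$-th point, so it has density
$$\sum_{k\ge0}e^{-\theta}\frac{\theta^k}{k!}\cdot\frac{a(ax)^ke^{-ax}}{k!}=ae^{-\theta-ax}I_0(2\sqrt{a\theta x}).$$
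By (2), this density is $W_\xi(x)e^{-x}$. This proves (3).

The same formula identifies $2a\Lambda_{\rm out}$ as a noncentral chi-square variable, with the law of $\|N+(\sqrt{2\theta},0)\|^2$ for $N\sim\mathcal N(0,I_2)$. Since $\|N\|^2/2$ is standard exponential,
$$\Pr\big[\,|\sqrt{a\Lambda_{\rm out}}-\sqrt\theta|\ge t\,\big]\le e^{-t^2}.$$

Finally, the best of $k$ or more runs has depth at least $\ln k$ with probability at least $1-1/e$. For every $\xi$ and $k\ge1$, it follows that
$$\Pr[K\ge k]\le2\Pr[\Lambda_{\rm out}\ge\ln k].\tag{5}$$
Taking $t=\sqrt{\ln(1/\beta)}$ gives both probability bounds. ∎

### B-3. Proof of Theorem 1

A linear change of coordinates preserves unimodality, so assume $\Sigma=I$. Let $q,q'$ be the means on adjacent datasets, and put $\Delta=\|q-q'\|^2/2\le\rho$. Fix $\alpha>1$ and set $q''=\alpha q-(\alpha-1)q'$.

Let $P,P',P''$ be the tagged Gaussians with these three means, and let $r,r',r''$ be the corresponding square-root depths. They lie in $(0,\infty)$ almost everywhere. Completing the square gives
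$$(dP/dP')^\alpha\,dP'=e^{\alpha(\alpha-1)\Delta}\,dP''.$$
Write $w(r)=\ln W_\xi(r^2)$. By (2),
$$e^{(\alpha-1)\mathcal D_\alpha(Q\|Q')}=e^{\alpha(\alpha-1)\Delta}\int e^{\alpha w(r)-(\alpha-1)w(r')}\,dP''.\tag{6}$$

Represent the tag as $\Phi$ of an additional standard Gaussian coordinate. By Definition 2, each $A_y$ is then convex up to a null set. Since $q=\frac1\alpha q''+(1-\frac1\alpha)q'$, Lemma 1 gives
$$r\le\tilde r:=\tfrac1\alpha r''+(1-\tfrac1\alpha)r'.$$
Also $\|q''-q'\|^2/2=\alpha^2\Delta$, so Fact 1 gives $|r''-r'|\le\alpha\sqrt\Delta$.

The function $w$ is nondecreasing, and $w(r)+\kappa r^2$ is convex. Therefore
$$\alpha w(r)\le\alpha w(\tilde r)\le w(r'')+(\alpha-1)w(r')+\kappa\,\frac{\alpha-1}{\alpha}\,(r''-r')^2 .$$
The integral in (6) is thus at most $e^{\kappa\alpha(\alpha-1)\Delta}\int e^{w(r'')}dP''$. The last integral equals one, because $e^{w(r'')}dP''$ is the output law of $\mathcal H_\xi$ on base distribution $P''$. Hence $\mathcal D_\alpha(Q\|Q')\le(1+\kappa)\alpha\rho$.

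For the record rule, (3) gives
$$w(r)=\text{const}+(1-a)r^2+\ln I_0(2\sqrt{a\theta}\,r).$$
The function $I_0(x)=\frac1\pi\int_0^\pi e^{x\cos u}du$ is even and log-convex. So the hypothesis holds with $\kappa=0$. ∎

### B-4. Proof of Theorem 2

Let $\Lambda,\Lambda'$ be the depths under $P,P'$. These measures are equivalent, because their Rényi divergences are finite in both directions. Put $D=(\alpha-1)\gamma$, with $\gamma=\alpha\rho$ in part 2. Define
$$dR=e^{-D}(dP/dP')^\alpha\,dP',\qquad\Lambda_R(y)=-\ln R(A_y).$$
The measure $R$ has an independent uniform tag. Definition 3 for the whole space gives $|R|\le1$. For $A=A_y$ it gives $R(A)\le P(A)^\alpha P'(A)^{1-\alpha}$, that is,
$$\alpha\Lambda-(\alpha-1)\Lambda'\le\Lambda_R.\tag{7}$$
Write $W=W_\xi$. By (2),
$$e^{(\alpha-1)\mathcal D_\alpha(Q\|Q')}=e^D\int W(\Lambda)^\alpha W(\Lambda')^{1-\alpha}\,dR.\tag{8}$$
By (1), for every $c\ge0$,
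$$\int W(\Lambda_R+c)\,dR\le\int_0^\infty W(x+c)e^{-x}dx\le e^c.\tag{9}$$

*Part 1.* Here $W(x)=ae^{(1-a)x}$. By (7), the integrand in (8) is at most $W(\Lambda_R)$. By (9), the right side of (8) is at most $e^D$.

*Part 2.* Let $r=\sqrt\Lambda$, $r'=\sqrt{\Lambda'}$ and $s=\alpha r-(\alpha-1)r'$. Fact 1 gives $|r-r'|\le\sqrt\rho$. Together with (7), this yields
$$s^2=\alpha\Lambda-(\alpha-1)\Lambda'+\alpha(\alpha-1)(r-r')^2\le\Lambda_R+D.$$
The function $v(x)=\ln I_0(2\sqrt{a\theta}\,x)$ is even and convex, so
$$\alpha v(r)-(\alpha-1)v(r')\le v(s)\le v\big(\sqrt{\Lambda_R+D}\big).$$
Applying (7) to the exponential factor in (3), we obtain
$$W(\Lambda)^\alpha W(\Lambda')^{1-\alpha}\le e^{-(1-a)D}\,W(\Lambda_R+D).$$
By (9), the right side of (8) is at most $e^{(1+a)D}$. ∎

### B-5. Proof of Theorem 3 and Corollary 2

**One round.** Let $S(x)=\mathbb Ee^{-ax}$, for the random $a$ of Stage 1. Before conditioning, $a$ has a Lévy distribution with Laplace transform $e^{-b\sqrt x}$.

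The quantity $-S'(x)/S(x)$ is the mean of $a$ after tilting its law by $e^{-ax}$. Conditioning on $a\le1$ commutes with tilting and can only lower the mean. Hence $0\le-S'(x)/S(x)\le b/(2\sqrt x)$. The conditioning event has probability at least $1/2$, since $b\le1/3$. It follows that
$$r\mapsto\ln S(r^2)\ \text{is $b$-Lipschitz},\qquad e^{-br}\le S(r^2)\le2e^{-br}.\tag{10}$$

Let $T_j$ be the (score, tag) output of a round that uses configuration $j$. Let $B$ be an upward-closed set of such pairs, and let $p$ be its probability under one run of $\mathcal M_j$. By (2) and (3), $\mathcal R_{a,0}$ lands in $B$ with probability $\int_0^pax^{a-1}dx=p^a$. Thus
$$\Pr[T_j\in B]=S(\ln(1/p)).\tag{11}$$
By Fact 1 and (10), this probability changes by a factor of at most $e^{b\sqrt\rho}$ between adjacent datasets.

**Parts 1 and 2.** Let $U(t)=\frac1L\sum_i\Pr[T_i\succeq t]$. Summing over the geometric number of rounds gives
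$$\Pr[\hat\jmath=j]=\frac1L\,\mathbb E\,\psi(T_j),\qquad\psi(t)=\frac{\nu}{(\nu+(1-\nu)U(t))^2}.$$
Use tildes for the adjacent dataset. The bound on (11) gives $\psi\le e^{2b\sqrt\rho}\tilde\psi$. The sets $\{\tilde\psi>u\}$ are upward closed, so integrating the same bound over $u$ gives $\mathbb E\tilde\psi(T_j)\le e^{b\sqrt\rho}\,\mathbb E\tilde\psi(\tilde T_j)$.

Stage 1 is therefore $\varepsilon$-DP with $\varepsilon=3b\sqrt\rho=\sqrt{\kappa\rho}$, and hence $\kappa\rho/2$-zCDP. Stage 2 is $(1+\kappa/2)\rho$-zCDP by Theorem 2. Composition proves part 2.

**Part 3.** Measure each depth under the configuration that produced it. The number of rounds is independent of their outcomes and has mean $1/\nu$. By (10), $S(r_*^2)\le\beta\nu$. There are four bad events in Stage 1.

- *No round reaches $t_*$.* By (10) and (11), each round reaches it with probability $p_0\ge\nu/\beta$. So this event has probability at most $\nu/p_0\le\beta$.
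- *Some round has output depth at least $r_*^2$.* This has probability at most $S(r_*^2)/\nu\le\beta$.
- *Some round uses at least $e^{r_*^2}$ runs.* By (5), this has probability at most $2\beta$.
- *There are more than $1/(\beta\nu)$ rounds.* This has probability at most $\beta$.

Outside the first two events, the winning round has score at least $t_*$ and depth below $r_*^2$. Hence
$$\Pr[g(\mathcal M_{\hat\jmath}(X))\ge t_*\mid\hat\jmath\,]>e^{-r_*^2},\tag{12}$$
and every run of $\mathcal M_{\hat\jmath}$ with depth at least $r_*^2$ has score at least $t_*$.

By Lemma 2, except with probability $3\beta$, Stage 2 finds such a run using $K_2$ runs, where $\sqrt{\ln K_2}\le r_*+2\sqrt{2\ln(1/\beta)/\kappa}$. Since $\ln(1/(\beta\nu))\le r_*$, Stage 1 uses at most $e^{r_*^2+r_*}$ runs. Adding the two counts proves part 3.

**Corollary 2.** Privacy follows from part 1 and composition. Let $\bar g_j$ be the mean score of $\mathcal M_j$. The subgaussian tail bound allows $t_*=\max_j\bar g_j-\tau\sqrt{2\ln2}$ when $m=2$. With probability at least $1-2\beta$, (12) holds. The same tail bound then forces $t_*-\bar g_{\hat\jmath}\le\sqrt2\,\tau r_*$. ∎

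### B-6. Proof of Theorem 4

**Construction.** Fix $\kappa_0\in(0,\kappa)$ and a large $r_0$. Put $r_1=(1+1/\kappa_0)r_0$ and $x_0=r_0^2/4$. Define
$$f(x)=-\kappa_0(r_1-\sqrt x)^2\qquad\text{on }[x_0,r_1^2].$$
Extend $f$ by zero to the right and by its tangent line to the left. That line has slope $2+\kappa_0$. Then $f$ is nondecreasing and $C^1$. Let $F=e^f$.

Draw $s\in\mathbb R$ with density proportional to $e^{-s}F'(s)$, and then draw $K\sim\mathrm{Poisson}(e^s)$. Let $\xi$ be the law of $K$ conditioned on $K\ge1$. If $c$ is the logarithm of a standard exponential variable, then
$$W_\xi(x)=\frac1Z\int F'(s)\exp(-e^{s-x})\,ds=\frac{\mathbb EF(x+c)}Z$$
for a normalizing constant $Z$. In particular, $\mathbb EK=1/Z$.

**Privacy.** Put $f_c(r)=f(r^2+c)$ and $x=r^2+c$. For $x\in(x_0,r_1^2)$,
$$f_c''(r)=4r^2f''(x)+2f'(x)=-2\kappa_0+2\kappa_0r_1c\,x^{-3/2}.$$
Outside this interval, $f_c''\ge0$. So almost everywhere $f_c''\ge-2\kappa_0(1+r_1x_0^{-3/2}c_-)$, where $c_-=\max(-c,0)$.

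Tilt the law of $c$ by $F(r^2+c)$. The second derivative of $\ln\mathbb Ee^{f_c(r)}$ is the tilted mean of $f_c''(r)$ plus the tilted variance of $f_c'(r)$. The tilt is nondecreasing in $c$, so the tilted mean of $c_-$ is at most $\mathbb Ec_-\le1$. Hence, for large $r_0$,
$$\frac{d^2}{dr^2}\ln W_\xi(r^2)\ge-2\kappa_0(1+8r_1/r_0^3)\ge-2\kappa.$$
Theorem 1 gives $(1+\kappa)\rho$-zCDP.

**Quality and cost.** Let $B(v)=e^{f(v)-v}$. The output depth has density $\mathbb E[e^cB(x+c)]/Z$ on $x\ge0$, and $\mathbb Ee^c=1$. It is therefore distributed as $V-\tilde c$ conditioned on being nonnegative. Here $V$ has density proportional to $B$, and the independent variable $\tilde c$ has the law of $c$ tilted by $e^c$. Also $Z=\Pr[V\ge\tilde c]\int B$.

On $[x_0,r_1^2]$,
$$\ln B(v)=-(1+\kappa_0)(\sqrt v-r_0)^2-(1+1/\kappa_0)r_0^2 .$$
Outside this interval, $\ln B$ is affine, with slope $1+\kappa_0$ on the left and $-1$ on the right. So $V/r_0^2\to1$ in probability, and $Z\ge\frac12e^{-(1+1/\kappa_0)r_0^2}$ for large $r_0$.

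Take $r_0^2=(1+\eta)\ln m$ with $\eta>0$. Quality $m$ then has probability $1-o(1)$, and $\mathbb EK\le2m^{(1+\eta)(1+1/\kappa_0)}$. Letting $\eta\to0$ and $\kappa_0\to\kappa$ slowly enough proves part 1.

**Lower bound.** We bound $\mathbb EK$ at mean $0$. Other means are handled in the same way. Let $u$ be a positive multiple of $\mu$. At mean $u$, the output $Y$ is at least $u+z_m$ with probability $0.9$, and $\sqrt{\ln(1/0.9)}<1/3$. Apply Fact 1 along $u/\mu$ adjacent steps. At mean $0$, this gives
$$\Pr[Y\ge u+z_m]\ge\exp\!\Big(-\big(\tfrac13+u\sqrt{(1+\kappa)/2}\big)^2\Big).$$
The output is one of the runs. By Wald's identity, the same probability is at most $\mathbb EK\cdot e^{-(u+z_m)^2/2}$. Therefore
$$\ln\mathbb EK\ge\frac{(u+z_m)^2}2-\Big(\tfrac13+u\sqrt{(1+\kappa)/2}\Big)^2 .$$
Choosing $u=z_m/\kappa+O(1)$ gives $\ln\mathbb EK\ge(1+1/\kappa-o(1))\ln m$.

For $\kappa=0$, the right side is $u(z_m-\sqrt2/3)$ plus a constant. It is unbounded in $u$ when $m\ge4$. ∎

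### B-7. Proof of Theorem 5

Let $\mathcal M_j$ output $\mathcal N((q_j,v_j),I_2)$. The tuner sees only first coordinates, so the law $\pi_q$ of its index $\hat\jmath$ depends only on $q$. Given $\hat\jmath=j$, the released second coordinate is $\mathcal N(v_j,1)$.

**Step 1: the index can use only the excess budget.** Fix $J\subseteq[L]$, and let $q'=q+\mu\mathbf 1_{J^c}$, $v=0$ and $v'=\mu\mathbf 1_J$. Every mean moves by exactly $\mu$, so these inputs are adjacent.

Keep only the index and the second coordinate of the output, and restrict the Rényi integral to $\hat\jmath\in J$. By Hölder's inequality,
$$\pi_q(J)^\alpha\,\pi_{q'}(J)^{1-\alpha}\,e^{\alpha(\alpha-1)\rho}\le e^{\alpha(\alpha-1)(1+\kappa)\rho}.$$
The same holds with $q$ and $q'$ exchanged. Apply Fact 1 with parameter $\kappa\rho$. Since $r\mapsto e^{-r^2}$ is $1$-Lipschitz,
$$|\pi_q(J)-\pi_{q'}(J)|\le\sqrt{\kappa\rho}=x/\sqrt2,\qquad x:=\mu\sqrt\kappa\le1/4.\tag{13}$$

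**Step 2: a fast tuner selects a large mean.** Put $\lambda=8\sqrt\kappa$. Draw the $q_j$ independently with density $p(s)=\frac\lambda2e^{-\lambda|s|}$. Independently, put each index in $J$ with probability $1/2$. Run the tuner on $q'$.

With probability at least $1-e^{-3}>0.95$, we have $\max_jq'_j\ge\ln(L/6)/\lambda$. With probability at least $0.95$, the score noise in each of the first $k$ runs is at most $\sqrt{2\ln(10k)}$. Apply the utility guarantee with $t_*=\max_jq'_j+z_m$. Then, with probability at least $0.8$,
$$q'_{\hat\jmath}\ \ge\ \zeta:=\ln(L/6)/\lambda+z_m-\sqrt{2\ln(10k)}.$$

**Step 3: this reveals $J$.** Suppose $\zeta\ge\mu$, and put $t=\frac12\tanh(\lambda\mu/2)$. We have
$$\Pr[j\in J\mid q']=\frac{p(q'_j)}{p(q'_j)+p(q'_j-\mu)}.$$
This equals $\frac12-t$ when $q'_j\ge\mu$, and it never exceeds $\frac12+t$. Given $q'$, the index $\hat\jmath$ is independent of $J$. Step 2 therefore gives $\mathbb E\,\pi_{q'}(J)\le\frac12-\frac t2$.

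On the other hand, $\mathbb E\,\pi_q(J)=\frac12$, because $q$ and $J$ are independent. The difference is at least $\frac14\tanh(4x)\ge0.76x$, which contradicts (13).

Thus $\zeta<\mu\le2/\lambda$. Since $6e^2<45$,
$$\sqrt{2\ln(10k)}\ \ge\ z_m+\frac{\ln(L/45)}{8\sqrt\kappa}.$$
Finally, apply Fact 1 to $\mathcal N(z_m,1)$, $\mathcal N(0,1)$ and the event $[z_m,\infty)$. It gives $z_m/\sqrt2\ge\sqrt{\ln m}-\sqrt{\ln2}$. Dividing the last display by $\sqrt2$ completes the proof. ∎
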